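# How far ahead does the boosted HP filter see?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting narrows the bandwidth of the HP filter and is often likened to lowering its smoothing parameter. This paper asks how much of the future the filtered past discloses, and finds that the two operations are very different. In finite samples each iteration discloses exactly two future shocks' worth of information, whatever the smoothing parameter. For integrated and local-to-unity series, the look-ahead horizon grows linearly in the number of iterations, by 17.9 quarters per iteration at the conventional setting. Under the expansion rate used to justify boosting, the whole remaining path is disclosed, with an error that follows a semicircle law. For a random walk whose fitted trend is recorded with error, disclosure grows in proportion to the number of iterations until it is capped by the number of accurate digits.

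## 1 Introduction

Estimated trends and cycles are used to describe economic history. They also enter predictive regressions and appraisals of early warning indicators. The second use is hazardous when the estimate for a given date is computed from later observations, and it is useful to know how large the hazard is.

Given $x=(x_1,\dots,x_n)'$, the filter of Hodrick and Prescott (1997) chooses the trend that minimizes
$$\sum_{s=1}^n(x_s-f_s)^2+\lambda\sum_{s=3}^n(\Delta^2f_s)^2 .$$
Phillips and Jin (2021) argued that empirical practice corresponds to $\lambda=\mu n^4$, a rate at which part of a stochastic trend stays in the cycle. Phillips and Shi (2021) proposed the boosted HP (bHP) filter, which makes $m$ passes over successive residuals. Mei, Phillips and Shi (2024, hereafter MPS) extended the theory to higher order integrated and local unit root (LUR) processes, and Biswas, Sabzikar and Phillips (2022) treated long range dependence. A recurring interpretation in this work is that raising $m$ acts much like lowering $\lambda$.

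MPS find that bHP responds promptly to downturns, and they contrast historical decomposition with prediction. This suggests a question: **how much of the future is contained in the past of the boosted trend?** The bandwidth $(\lambda/m)^{1/4}$ shrinks with $m$, so one might expect less and less. We prove the opposite.

1. The $R^2$'s of all future innovations on the filtered past sum to exactly $2m$, until the future is exhausted (Theorem 1).
2. For fixed $\lambda$, forecasts of the level pass through three phases. Errors are exponentially small up to horizon $m\tau_\pi$ and bounded up to horizon $m\tau_0$. Later errors are those of a forecaster standing $m\tau_0$ periods ahead. Both constants are explicit (Theorem 2).
3. For $\lambda=\mu n^4$, all $N$ remaining values of an $I(q)$ series are recovered with mean squared error $O((N/m)^{2q-1})$. The rate is sharp, and we obtain the constant (Theorem 3).
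4. If the trend of a random walk is recorded with relative error $e^{-\ell}$, the sum of the $R^2$'s has exact order $\min(m,\ell)$ (Theorem 4).

The closest econometric work is Hamilton (2018), who shows that the HP cycle of a random walk is spuriously predictable and points to its dependence on future data; see also Cogley and Nason (1995). Those analyses concern one pass of the filter. To our knowledge the amount and reach of the information disclosed by boosting have not been determined.

Several tools come from elsewhere. Blaschke factors describe nonfundamental shocks in Lippi and Reichlin (1994). Our weak limits use the Fourier method of Grimmett, Janson and Scudo (2004). Habermann (2021) found a semicircle law for Brownian motion conditioned on its iterated integrals. Theorem 3(b) is an analogue for the functionals produced by bHP and for every order of integration. Its proof draws on the link between Müntz spaces and Blaschke products used by Newman (1974) and Alili and Wu (2014). The upper bound in Theorem 4 adapts an approximation of Cody, Meinardus and Varga (1969).

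Section 2 gives the basic identity, Section 3 develops three applications, and Section 4 evaluates the formulas. Proofs are in the Appendix.

## 2 Look-ahead effects of the HP filter

Let $D'$ be the $(n-2)\times n$ second difference matrix, and put
$$K=DD',\qquad A=I+\lambda K,\qquad S=A^{-1}.$$
The bHP cycle is $\hat c=(I-S)^mx$ and the trend is $\hat f=x-\hat c$. All theorems concern these finite-sample matrices, with $\lambda>0$ and $m\ge1$ nonrandom.

Fix an origin $t<n$ and let $N=n-t$. A user of the full-sample filter has the regressors $\{x_s,\hat f_s:s\le t\}$. The following lemma identifies them with the past of a single series, moved $2m$ periods forward.

**Lemma 1.** *Let $2m\le t<n$, $g=S^mx$ and $t^*=\min(t+2m,n)$. The following sets of linear functionals of $x$ have the same span:*

*(i) $\{x_s,\hat f_s:s\le t\}$;*

*(ii) $\{g_s:s\le t^*\}$;*

*(iii) $\{x_s:s\le t\}\cup\{g_s:t<s\le t^*\}$.*

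Let $x$ have any nonsingular covariance matrix, with standardized one-step innovations $\varepsilon_s$. Write $\mathcal I_t$ for the span of the centered variables in (i). Let $R_h^2$ be the population $R^2$ of $\varepsilon_{t+h}$ on $\mathcal I_t$. It would be zero for a linear trend estimate computed in real time.

**Theorem 1.** *If $2m\le t<n$, then for every $\lambda>0$*
$$\sum_{h=1}^NR_h^2=\min(2m,N).$$

Thus no choice of $\lambda$ lets a single HP pass disclose more than two shocks' worth.

**Remark 1.** This is the least possible price for the polynomial removal on which MPS comment. The operator form of the bHP residual has a zero of order $4m$ at frequency zero. Consider any nonzero symmetric filter with geometrically decaying weights and such a zero. The number of future directions it discloses is the rank $p$ of its Hankel matrix. If $p<\infty$, Kronecker's theorem says that the transfer function is rational with $p$ poles in the unit disc. By symmetry its degree is $2p$, so $p\ge2m$.

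## 3 Applications

To locate the disclosed information in time, we use the model
$$(1-e^{c/n}\mathbb L)^q(x_s-d_s)=C(\mathbb L)\varepsilon_s.\tag{1}$$
Here $\mathbb L$ is the lag operator, $q\ge1$ is an integer, $c\in\mathbb R$, and $d_s$ is deterministic. The $\varepsilon_s$, $s\ge1$, are uncorrelated with mean zero and variance one. Presample values of $\varepsilon_s$ and $x_s-d_s$ are zero. The series $C(z)$ has absolutely summable coefficients, $C(0)=1$, and no zeros in $|z|\le1$. Setting $c=0$ gives $I(q)$ processes, and $q=1$ gives LUR processes.

Put $\psi(z)=\sum_j\psi_jz^j=C(z)(1-e^{c/n}z)^{-q}$. Let $V(h)$ be the mean squared error of the best linear forecast of $x_{t+h}$ from a constant and $\mathcal I_t$. Without the filtered trend the error would be $\sum_{j<h}\psi_j^2$.

### 3.1 A Fixed Smoothing Parameter

Let $\zeta$ be the root of $\zeta+\zeta^{-1}=2+\mathbf i\lambda^{-1/2}$ in the unit disc, and define
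$$B(z)=\frac{(z-\zeta)(z-\bar\zeta)}{(1-\zeta z)(1-\bar\zeta z)}.$$
With $w_\omega=2-2\cos\omega$, put
$$\tau_0=\sqrt{2+2\sqrt{1+16\lambda}},\qquad \tau_\pi=\frac{\tau_0}{\sqrt{1+16\lambda}},\qquad \tau(\omega)=\frac{\tau_0+8\lambda w_\omega/\tau_0}{1+\lambda w_\omega^2}.$$
We write $[z^j]F$ for the $j$th Taylor coefficient of $F$.

**Theorem 2.** *Under (1), let $\lambda$ be fixed, $t/n\to r\in(0,1)$ and $m=o(n)$.*

*(a) For some $\kappa>0$, uniformly in $1\le h\le N$,*
$$R_h^2=\sum_{j\ge h}\big([z^j]B^m\big)^2+O(e^{-\kappa n}),\qquad V(h)=\sum_{j<h}\big([z^j]\psi B^m\big)^2+O(e^{-\kappa n}).$$
*In particular,*
$$1-R_1^2=\Big(\frac{\tau_0-2}{\tau_0+2}\Big)^{2m}+O(e^{-\kappa n}).\tag{2}$$

*(b) Let also $m\to\infty$ and $h=\lfloor vm\rfloor$ for fixed $v>0$. Then*
$$R_h^2\to\frac1\pi\int_0^\pi1\{\tau(\omega)>v\}\,d\omega.$$
*If $v<\tau_\pi$, then $V(h)$ is exponentially small in $m$. If $v<\tau_0$, then*
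$$V(h)\to\frac1\pi\int_0^\pi1\{\tau(\omega)<v\}\frac{|C(e^{\mathbf i\omega})|^2}{w_\omega^q}\,d\omega<\infty.\tag{3}$$
*If $v>\tau_0$, then*
$$V(h)\sim\frac{C(1)^2\,(h-m\tau_0)^{2q-1}}{(2q-1)\,[(q-1)!]^2}.\tag{4}$$

In effect, movements at frequency $\omega$ are disclosed $m\tau(\omega)$ periods ahead. Formula (4) is the ordinary long-horizon forecast error at horizon $h-m\tau_0$. Neither threshold depends on $q$, $c$ or $C$.

**Remark 2.** MPS show that the HP residual operator multiplies $e^{as/n}$ asymptotically by $\mu a^4/(1+\mu a^4)$ when $a^4\ge0$. Disclosure is governed by the poles of this factor, where $\mu a^4=-1$. Their discrete counterparts are $\zeta^{\pm1}$ and $\bar\zeta^{\pm1}$. In the limit, the $m$th pass adds the real and imaginary parts of the discounted sum $\sum_{h\ge1}h^{m-1}\zeta^h\varepsilon_{t+h}$ to the information set.

### 3.2 The Expansion Rate $\lambda=\mu n^4$

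Here the look-ahead reaches the end of the sample, and the boundary rows of $S$ matter.

**Theorem 3.** *Assume (1).*

*(a) There is a constant $M=M(q,c,C)$ such that, whenever $2m\le t$ and $N\le m\lambda^{1/4}$,*
$$\max_{1\le h\le N}V(h)\le M\,(N/m)^{2q-1}.$$
*For a random walk one may take $M=4/\sqrt3$.*

*(b) Let $\lambda=\mu n^4$, $t/n\to r\in(0,1)$ and $h/N\to v\in(0,1)$. Then*
$$\lim_{m\to\infty}\lim_{n\to\infty}\Big(\frac{4m}{N}\Big)^{2q-1}V(h)=\frac{C(1)^2}{\pi(2q-1)}\,[v(2-v)]^{q-1/2}.$$

Under $\lambda=\mu n^4$, the condition $N\le m\lambda^{1/4}$ holds once $m\ge\mu^{-1/4}$. Hence $\max_hV(h)/n^{2q-1}\to0$ whenever $m\to\infty$ with $2m\le t$. The regime used to justify boosting is therefore one in which the filtered past consistently recovers the entire future path. Every remaining observation is forecast as well, in order of magnitude, as an honest forecast only $N/m$ periods ahead.

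For a random walk, part (b) gives the semicircle $V(h)\approx\sqrt{h(2N-h)}/(4\pi m)$. The limit does not involve $\mu$ or $c$.

### 3.3 Trends Recorded with Error

The preceding results use exact filtered values. Suppose instead that the regressors are $x_s$ and $\hat f_s+\delta\eta_s$ for $s\le t$, where $\delta>0$ and $\eta$ is unit white noise uncorrelated with $\varepsilon$. Let $\Lambda_\delta$ be the resulting sum of the $R^2$'s of the future innovations.

**Theorem 4.** *Let $x$ be a random walk with unit innovation variance, and let $1\le m\le\lambda$. Put $b=(\lambda/m)^{1/4}$ and suppose $\ell=\log(b/\delta)\ge2$. For all $t<n$,*
$$\Lambda_\delta\le\min(2m,\,4\ell+6).$$
*There is an absolute constant $\kappa_0>0$ such that, for fixed $(\lambda,m,\delta)$ and $t/n\to r\in(0,1)$,*
$$\liminf_{n\to\infty}\Lambda_\delta\ge\kappa_0\min(m,\ell).$$

Disclosure of order $m$ thus requires, and is achieved with, order $m$ accurate digits. The constants are not sharp.

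## 4 Numerical Illustration

In the quarterly LUR designs of MPS, the average number of iterations ranges from 2.2 to 8. Table 1 evaluates the large-sample formulas for $\lambda=1600$. It also reports a single HP pass with parameter $1600/m$, whose bandwidth is comparable. No simulation is involved.

**Table 1.** Look-ahead of bHP and of HP with a reduced penalty

| $m$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $R_1^2$, bHP | 0.361 | 0.592 | 0.833 | 0.972 |
| $R_1^2$, HP with $1600/m$ | 0.361 | 0.413 | 0.469 | 0.530 |
| $m\tau_0$ in quarters, bHP | 17.9 | 35.9 | 71.8 | 143.6 |
| $\tau_0$ in quarters, HP with $1600/m$ | 17.9 | 15.1 | 12.7 | 10.7 |

For monthly data with $\lambda=129600$, formula (2) gives $R_1^2=0.139$ at $m=1$. At $m=30$, the lower end of the corresponding range in MPS, it gives $0.989$.

## 5 Conclusion

Lowering the penalty shortens the reach of the HP filter, whereas boosting lengthens it. These results do not count against bHP as a description of history. They show that its full-sample output should not be treated as information available at the dates to which it refers. Predictive work needs a filter recomputed at each origin, and this becomes more important as $m$ grows. Our statements concern population projections with nonrandom $m$. Estimated regressions and data-driven stopping are not covered.

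## References

Alili, L. and C.-T. Wu (2014). Müntz linear transforms of Brownian motion. *Electronic Journal of Probability* 19. arXiv:1112.4071.

Biswas, E., F. Sabzikar and P. C. B. Phillips (2022). Boosting the HP filter for trending time series with long range dependence. Cowles Foundation Discussion Paper 2347.

Cody, W. J., G. Meinardus and R. S. Varga (1969). Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems. *Journal of Approximation Theory* 2, 50–65.

Cogley, T. and J. M. Nason (1995). Effects of the Hodrick-Prescott filter on trend and difference stationary time series. *Journal of Economic Dynamics and Control* 19, 253–278.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Grimmett, G., S. Janson and P. F. Scudo (2004). Weak limits for quantum random walks. *Physical Review E* 69, 026119.

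Habermann, K. (2021). A semicircle law and decorrelation phenomena for iterated Kolmogorov loops. *Journal of the London Mathematical Society* 103. arXiv:1904.11484.

Hamilton, J. D. (2018). Why you should never use the Hodrick-Prescott filter. *Review of Economics and Statistics* 100, 831–843.

Hodrick, R. J. and E. C. Prescott (1997). Postwar U.S. business cycles: An empirical investigation. *Journal of Money, Credit and Banking* 29, 1–16.

Kato, T. (1971). On an inequality of Hardy, Littlewood, and Pólya. *Advances in Mathematics* 7, 217–218.

Lippi, M. and L. Reichlin (1994). VAR analysis, nonfundamental representations, Blaschke matrices. *Journal of Econometrics* 63, 307–325.

Mei, Z., P. C. B. Phillips and Z. Shi (2024). The boosted HP filter is more general than you might think. *Journal of Applied Econometrics* 39. arXiv:2209.09810.

Newman, D. J. (1974). A general Müntz-Jackson theorem. *American Journal of Mathematics* 96, 340–345.

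Phillips, P. C. B. and S. Jin (2021). Business cycles, trend elimination, and the HP filter. *International Economic Review* 62, 469–520.

Phillips, P. C. B. and Z. Shi (2021). Boosting: Why you can use the HP filter. *International Economic Review* 62, 521–570.

## Appendix A: Proofs

Positive constants $M$ and $\kappa$ may change between occurrences. Let $Z_j$ be the space of vectors in $\mathbb R^n$ that vanish at all dates $s\le j$. Write $w_+=(w_{t+1},w_{t+2},\dots)$ for the future part of a vector, padded with zeros when needed. The matrix $K$ is pentadiagonal, with $K_{s,s+2}=1$ and $0\le K\le16I$.

### A.1 Preparatory Results

**Proof of Lemma 1.** It suffices to show that the three sets have the same common kernel. We have $x=A^mg$ and $\hat c=(\lambda K)^mg$. Since $KZ_{j+2}\subset Z_j$, the condition $g\in Z_{t+2m}$ implies $x,\hat c\in Z_t$.

For the converse, suppose $j\ge2$ and $w,Kw\in Z_j$. Rows $j-1$ and $j$ of $Kw$ give $w\in Z_{j+2}$. By induction,
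$$w,Kw,\dots,K^iw\in Z_j\quad\Longrightarrow\quad w\in Z_{j+2i}.\tag{A.1}$$
The polynomials $(1+\lambda z)^m$ and $(\lambda z)^m$ are coprime. So for each $0\le i\le2m-1$ there are polynomials $P_i,Q_i$ of degree at most $m-1$ with
$$z^i=P_i(z)(1+\lambda z)^m+Q_i(z)(\lambda z)^m.$$
If $x,\hat c\in Z_t$, then $K^ig=P_i(K)x+Q_i(K)\hat c\in Z_{t-2m+2}$. Now (A.1) gives $g\in Z_{t+2m}$. Thus (i) and (ii) have the same span.

Finally, suppose the functionals in (iii) vanish. Then the leading $t\times t$ block of $A^m$ annihilates $(g_1,\dots,g_t)'$. This block is positive definite, so $g\in Z_{t+2m}$. The reverse implication follows from the first paragraph. ∎

When $2m\le t$, the paths invisible to the regressors therefore form the space
$$\mathcal Y=A^mZ_{t+2m}\subset Z_t.$$
Let $\mathcal L$ be the orthogonal complement of $\mathcal Y_+$ in $\mathbb R^N$. By (iii),
$$\mathcal L=\{(S^ma)_+:\operatorname{supp}a\subset(t,t^*]\},\qquad\dim\mathcal L=\min(2m,N).$$

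Under (1), let $\Psi$ be the $N\times N$ lower triangular Toeplitz matrix with entries $\psi_{i-j}$. Then $\mathcal I_t$ is spanned by the past innovations and the variables $w'\varepsilon_+$, $w\in\Psi'\mathcal L$. Let $P$ be the orthogonal projector onto $\Psi'\mathcal L$, whose complement is $\Psi^{-1}\mathcal Y_+$. With $k_h=(\psi_{h-1},\dots,\psi_0,0,\dots)'$,
$$R_h^2=P_{hh},\qquad V(h)=\|(I-P)k_h\|^2=\sup_{0\ne y\in\mathcal Y}\frac{y_{t+h}^2}{\|\Psi^{-1}y_+\|^2}.\tag{A.2}$$
An empty supremum is zero.

Extend $\Psi'$ to infinite sequences by $(\Psi'w)_j=\sum_{i\ge0}\psi_iw_{i+j}$. Let $\bar K=\mathbb L^{-2}(1-\mathbb L)^4$ and $G=(1+\lambda\bar K)^{-1}$ on $\ell^2(\mathbb Z)$.

**Lemma A.1.** *Let $\lambda$ be fixed, $t/n\to r\in(0,1)$ and $d=o(n)$. Uniformly over $1\le j\le d$ and vectors $a$ supported in $[t-d,t+d]$,*
$$\|\Psi'(S^ja)_+-\Psi'(G^ja)_+\|=O(e^{-\kappa n})\|a\|.$$

*Proof.* Put $\varrho=16\lambda/(1+16\lambda)$. Then
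$$S^j=\sum_{k\ge0}p_k(I-K/16)^k,\qquad p_k=(1-\varrho)^j\binom{k+j-1}{k}\varrho^k.$$
The same expansion holds for $G^j$ with $\bar K$. Since $\sum_kp_k\varrho^{-k/2}=(1+\sqrt\varrho)^j$, we have $p_k\le2^d\varrho^{k/2}$.

Apply both series to $a$. For large $n$, the terms with $k\le\min(t,N)/4$ coincide, because their supports avoid the boundary rows. In either series the future part of term $k$ has norm at most $p_k\|a\|$ and occupies at most the first $d+2k$ places. On such vectors $\Psi'$ has norm at most
$$\sum_{i<d+2k}|\psi_i|\le M(d+k)^qe^{|c|(d+2k)/n}.$$
Summing over $k>\min(t,N)/4$ proves the claim. ∎

**Lemma A.2.** *We have $\frac{d}{d\omega}\arg B(e^{\mathbf i\omega})=\tau(\omega)$, $\min\tau=\tau_\pi$ and $B(0)=(\tau_0-2)/(\tau_0+2)$.*

*Moreover, let $\phi$ be square integrable on the circle, and let $a_{m,j}$ be the Fourier coefficients of $\phi B^m$. As $m\to\infty$, the measure with mass $|a_{m,j}|^2$ at $j/m$ converges weakly to the image of $|\phi|^2d\omega/2\pi$ under $\tau$. This limit has no atoms.*

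*Proof.* Put $\epsilon=\lambda^{-1/2}$ and $\zeta^{-1}-\zeta=\alpha+\mathbf i\beta$. Writing $\zeta$ in polar form gives $\beta/\epsilon=(1+|\zeta|^2)/(1-|\zeta|^2)$. The identity $(\alpha+\mathbf i\beta)^2=4\mathbf i\epsilon-\epsilon^2$ then gives $\beta=\epsilon\tau_0/2$ and $\alpha=4/\tau_0$. This determines $B(0)=|\zeta|^2$. At $z=e^{\mathbf i\omega}$,
$$\frac{zB'(z)}{B(z)}=2\operatorname{Re}\frac{\alpha+\mathbf i\beta}{w_\omega+\mathbf i\epsilon}=\tau(\omega).$$
As a function of $w_\omega\in[0,\infty)$, this expression first increases and then decreases. Its minimum on $[0,4]$ is therefore at an endpoint, and $\tau(\pi)=\tau_\pi<\tau_0=\tau(0)$.

By Parseval's identity, the Fourier transform of the discrete measure at $\theta$ is
$$\frac1{2\pi}\int(\phi B^m)(e^{\mathbf i(\omega+\theta/m)})\,\overline{(\phi B^m)(e^{\mathbf i\omega})}\,d\omega\;\to\;\frac1{2\pi}\int e^{\mathbf i\theta\tau(\omega)}|\phi|^2d\omega .$$
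Here we used $|B|=1$ on the circle and continuity of translation in $L^2$. Lévy's continuity theorem gives weak convergence. There are no atoms because the level sets of $\tau$ are finite. ∎

The next lemma shows that invisible paths must oscillate rapidly. In it, $\mathbb L$ is the $n\times n$ lag matrix and $\Delta=I-\mathbb L$.

**Lemma A.3.** *Let $2m\le t$ and $N\le m\lambda^{1/4}$. For $y\in\mathcal Y$ and $j\ge0$,*
$$\|\Delta^jy\|\le\frac{2^{j+1}N}{\sqrt3\,m}\,\|\Delta^{j+1}y\|.$$

*Proof.* Assume $N>2m$, since otherwise $y=0$. Write $y=A^mg$ with $g\in Z_{t+2m}$. On $Z_2$ we have $\mathbb L^2K=\Delta^4$. Since $K^ig\in Z_2$ for $i\le m$, iteration gives
$$g=\Delta^{-4m}\mathbb L^{2m}K^mg.$$
On $Z_t$, the operator $\Delta^{-4m}\mathbb L^{2m}$ is convolution with the first $N$ coefficients of $z^{2m}(1-z)^{-4m}$. By the arithmetic-geometric mean inequality, their sum satisfies
$$\binom{N+2m-1}{4m}\le\frac{N^{4m}}{(4m)!}\le\Big(\frac{eN}{4m}\Big)^{4m}.$$
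Also $\lambda^m\|K^mg\|\le\|y\|$. Let $\Pi$ be the spectral projector of $K$ for $[0,(m/N)^4]$. Since $\lambda(m/N)^4\ge1$,
$$\|\Pi y\|\le[2\lambda(m/N)^4]^m\|g\|\le[2(e/4)^4]^m\|y\|\le\tfrac12\|y\|.$$
Consequently $y'K^{1/2}y\ge\frac34(m/N)^2\|y\|^2$.

Let $K_1$ be the symmetric matrix with $w'K_1w=\sum_{s\ge2}(w_s-w_{s-1})^2$. The interior entries of $-K_1w$ are the second differences of $w$, so $K\le K_1^2$. Operator monotonicity of the square root gives
$$K^{1/2}\le K_1.\tag{A.3}$$
This proves the case $j=0$.

Kato (1971) shows that the generator $T$ of a contraction semigroup on a Hilbert space satisfies $\|Tw\|^2\le2\|w\|\|T^2w\|$. Taking $T=\mathbb L-I$ and $w=\Delta^jy$ gives the remaining cases by induction. ∎

### A.2 Main Results

**Proof of Theorem 1.** The innovations form an orthonormal basis for the span of the centered data. In this basis the projector onto $\mathcal I_t$ has trace $t+\sum_hR_h^2$. By Lemma 1(ii), its rank is $t^*$. ∎

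**Proof of Theorem 2. Part (a).** Let $\bar{\mathcal L}$ consist of the sequences $(G^ma)_+$ with $a$ supported in $(t,t+2m]$. The inequality $a'G^ma\ge(1+16\lambda)^{-m}\|a\|^2$ gives
$$\|(G^ma)_+\|\ge(1+16\lambda)^{-m}\|a\|.\tag{A.4}$$
Hence $\dim\bar{\mathcal L}=2m$.

Each member $w$ of $\bar{\mathcal L}$ is square summable and solves $(1+\lambda\bar K)^mw=0$ at dates $s>t+2m$. The characteristic roots are $\zeta^{\pm1},\bar\zeta^{\pm1}$, each of multiplicity $m$. Index the future by $j=s-t-1$. Then $\bar{\mathcal L}$ consists of the real sequences in the span of $j^k\zeta^j$ and $j^k\bar\zeta^j$, $0\le k<m$.

A real sequence is orthogonal to this space exactly when its generating function vanishes to order $m$ at $\zeta$ and $\bar\zeta$. So the complement has the orthonormal basis $\{z^iB^m:i\ge0\}$.

For large $n$ we have $e^{c/n}|\zeta|<1$, and $\Psi'$ maps $\bar{\mathcal L}$ into itself. By Wiener's lemma, the coefficients of $1/\psi$ have uniformly bounded absolute sum. Thus $\|\Psi'w\|\ge\|w\|/M$ on $\bar{\mathcal L}$, and $\Psi'\bar{\mathcal L}=\bar{\mathcal L}$.

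By Lemma A.1, (A.4) and $m=o(n)$, every unit vector of $\bar{\mathcal L}$ lies within $O(e^{-\kappa n})$ of $\Psi'\mathcal L$. The two spaces have the same dimension, so their projectors differ by $O(e^{-\kappa n})$ in norm. The formulas follow from (A.2), because
$$\|B^m\|=1,\qquad\|k_h\|^2=O(n^{2q-1}),\qquad\langle k_h,z^iB^m\rangle=[z^{h-1-i}]\psi B^m.$$
Lemma A.2 supplies the value of $B(0)$ in (2).

**Part (b).** The limit of $R_h^2$ follows from Lemma A.2 with $\phi=1$. Put $\xi_j=[z^j]\psi B^m$. Uniformly in $\omega$,
$$\log|B(e^{-a+\mathbf i\omega})|=-a\tau(\omega)+O(a^2)\qquad(a\downarrow0).\tag{A.5}$$

If $v<\tau_\pi$, apply Cauchy's formula on $|z|=e^{-a}$ for a small fixed $a$. It gives $|\xi_j|\le Me^{-\kappa m}$ for all $j\le vm$.

If $v<\tau_0$, choose $\omega_0>0$ with $\tau>v$ on $|\omega|\le\omega_0$. In Cauchy's formula, use the unit circle with this arc replaced by two radial segments and an arc of radius $e^{-a_0}$. For large $n$ the pole of $\psi$ lies outside this contour. On the contour, $\psi\to C(z)(1-z)^{-q}$ uniformly.

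For small $a_0$ and $j\le vm$, (A.5) gives $|B^mz^{-j}|\le e^{-\kappa am}$ at the points $z=e^{-a+\mathbf i\omega}$ of the detour. The detour therefore contributes $O(1/m)$ to each such $\xi_j$, and $O(m^{-1/2})$ to their Euclidean norm. Lemma A.2 with $\phi=C(z)(1-z)^{-q}1\{|\omega|>\omega_0\}$ now yields (3).

For (4), fix $a>0$. Use Parseval's identity on $|z|=e^{-a/m}$ and substitute $\omega=y/m$. For large $n$ and $|y|\le\pi m$,
$$|1-e^{c/n+(-a+\mathbf iy)/m}|\ge\kappa\,(a^2+y^2)^{1/2}/m.$$
Since $|B|\le1$ in the disc, dominated convergence gives
$$m^{1-2q}\sum_j\xi_j^2e^{-2aj/m}\to\frac{C(1)^2e^{-2a\tau_0}}{2\pi}\int_{\mathbb R}\frac{dy}{(a^2+y^2)^q}=C(1)^2\int_{\tau_0}^\infty e^{-2av}\frac{(v-\tau_0)^{2q-2}}{[(q-1)!]^2}\,dv.$$
Convergence of Laplace transforms for all $a>0$ implies convergence of the distribution functions at continuity points (Feller 1971, XIII.1, Theorem 2a). This is (4). ∎

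**Proof of Theorem 3. Part (a).** For $y\in\mathcal Y$, telescoping and Lemma A.3 give
$$y_s^2\le2\|y\|\|\Delta y\|\le M(N/m)^{2q-1}\|\Delta^qy\|^2,$$
with $M=4/\sqrt3$ when $q=1$. By (A.2), this settles the random walk case.

In general, expand $(I-e^{c/n}\mathbb L)^q=[\Delta+(1-e^{c/n})\mathbb L]^q$. Lemma A.3 gives
$$\|(I-e^{c/n}\mathbb L)^qy-\Delta^qy\|\le(M/m)\|\Delta^qy\|.$$
Since $C(\mathbb L)$ is bounded, $\|\Psi^{-1}y_+\|\ge\kappa\|\Delta^qy\|$ for $m\ge m_0(q,c)$, and (A.2) applies. For $m<m_0$, use $V(h)\le\sum_{j<N}\psi_j^2\le MN^{2q-1}$.

**Part (b).** *Step 1: the limit in $n$.* Reverse time by $i=n-s$, and define
$$e_{j,p}(i)=\binom{i+2j}{4j+p},\qquad j\ge0,\quad p\in\{0,1\}.$$
As a polynomial in $i$, $e_{j,p}$ has central fourth difference $e_{j-1,p}$, where $e_{-1,p}=0$. Its central second difference vanishes at $i=0$ and $i=-1$. Hence $Ke_{j,p}=e_{j-1,p}$ in every row $s\ge3$, including the last two.

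Put $E_p(i,\theta)=\sum_j\theta^je_{j,p}(i)$. Then $(K-\theta)E_p$ is supported on $s\le2$. So for $0\le k<m$, the derivatives $\partial_\theta^kE_p$ at $\theta=-1/\lambda$ are annihilated by $A^m$ in rows $s>2m$. Their future parts therefore belong to $\mathcal L$.

Let $J$ be integration from zero on $L^2[0,1]$, with variable $u=i/N$. The bound $e_{j,p}(i)\le(i+1)^{4j+p}/(4j+p)!$ shows that
$$N^{-p}E_p(i,z/N^4)-\sum_j\frac{z^ju^{4j+p}}{(4j+p)!}\to0$$
uniformly in $0\le i<N$ and locally uniformly in $z\in\mathbb C$. The series equals $(I-zJ^4)^{-1}u^p$, and derivatives in $z$ converge as well.

Put $z_0=\lim(-N^4/\lambda)=-(1-r)^4/\mu$. Up to scale, our $2m$ vectors converge to $J^{4k}(I-z_0J^4)^{-k-1}u^p$. These functions form a basis of
$$\mathcal L_\infty=(I-z_0J^4)^{-m}\operatorname{span}\{u^{4j+p}:0\le j<m,\ p=0,1\}.$$
In particular the vectors are a basis of $\mathcal L$ for large $n$.

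Put $\bar c=c(1-r)$. For $u>0$, we have $N^{1-q}\psi_{\lfloor Nu\rfloor}\to C(1)e^{\bar cu}u^{q-1}/(q-1)!$ boundedly. This limit is the convolution kernel of $C(1)W$, where $W=J^q(I-\bar cJ)^{-q}$ is injective. Convergence of the Gram matrices in (A.2) gives, with $u_0=1-v$,
$$\frac{V(h)}{C(1)^2N^{2q-1}}\to\sup_{W^*w\perp\mathcal L_\infty}\frac{(W^*w)(u_0)^2}{\|w\|^2}=\sup_{w\in\mathcal U_m}\frac{(J^{*q}Tw)(u_0)^2}{\|(I-\bar cJ^*)^qTw\|^2}.\tag{A.6}$$
Here $T=(I-z_0J^{*4})^m$, and $\mathcal U_m$ is the orthogonal complement of $\{u^{4j+p+q}:0\le j<m,\ p=0,1\}$.

*Step 2: the case $z_0=\bar c=0$.* Define
$$\mathcal E_m^2=\sup_{w\in\mathcal U_m}(J^{*q}w)(u_0)^2/\|w\|^2 .$$
The map $w\mapsto e^{-\sigma/2}w(e^{-\sigma})$ is an isometry onto $L^2(0,\infty)$. The image has Laplace transform $\hat w(s)=\int_0^1w(u)u^{s-1/2}du$. By factorization in the Hardy space of the right half-plane, $w\in\mathcal U_m$ exactly when $\hat w=\beta_mF$, where
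$$\beta_m(s)=\prod_a\frac{s-a}{s+a},\qquad a\in\{4j+p+q+\tfrac12:0\le j<m,\ p=0,1\}.$$
Here $F$ is the Laplace transform of some $f\in L^2(0,\infty)$, and $\|f\|=\|w\|$. The transform of $J^{*k}w$ is $\Gamma_k(s)F(s+k)$, where
$$\Gamma_k(s)=\beta_m(s+k)\Big/\prod_{i=1}^k(s+i-\tfrac12).$$

Fix $k\ge1$. Comparing the two progressions of $a$'s with an integral gives, uniformly in $m$ and real $y$,
$$\sum_a\frac{a}{(a+k)^2+y^2}=\frac14\log\frac{16m^2+y^2}{1+y^2}+O(1).$$
Indeed, replacing $a+k$ by $a$, or a summand by a local average, costs $O(a^{-2})$ per term. Since
$$|\beta_m(k+\mathbf iy)|^2=\prod_a\Big(1-\frac{4ka}{(a+k)^2+y^2}\Big),$$
the inequality $1-x\le e^{-x}$ yields
$$|\Gamma_k(\mathbf iy)|\le M(m+|y|)^{-k},\qquad\|J^{*k}w\|\le Mm^{-k}\|w\|\quad(w\in\mathcal U_m).\tag{A.7}$$

Let $\phi_m$ have Laplace transform $\Gamma_q$, and put $\sigma_0=-\log u_0$. The convolution theorem gives
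$$(J^{*q}w)(u_0)=u_0^{q-1/2}\int_0^{\sigma_0}e^{q\sigma}\phi_m(\sigma)f(\sigma_0-\sigma)\,d\sigma.$$
Maximizing over $f$,
$$\mathcal E_m^2=u_0^{2q-1}\int_0^{\sigma_0}e^{2q\sigma}\phi_m(\sigma)^2\,d\sigma.\tag{A.8}$$

For real $y\ne0$, Riemann sums give, locally uniformly in $s$,
$$\frac{\beta_m'}{\beta_m}(4m\mathbf iy+s)\to-\int_0^1\frac{a\,da}{a^2+y^2}=-\tfrac12\log(1+y^{-2})=:-\sigma(y).$$
Hence $\beta_m(4m\mathbf iy+s)/\beta_m(4m\mathbf iy)\to e^{-s\sigma(y)}$. By Parseval's identity and dominated convergence, justified by (A.7),
$$\begin{aligned}(4m)^{2q-1}\int_0^\infty e^{-\mathbf i\theta\sigma}\phi_m^2\,d\sigma&=\frac{(4m)^{2q}}{2\pi}\int_{\mathbb R}\Gamma_q(4m\mathbf iy+\mathbf i\theta)\,\overline{\Gamma_q(4m\mathbf iy)}\,dy\\&\to\frac1{2\pi}\int_{\mathbb R}y^{-2q}e^{-(2q+\mathbf i\theta)\sigma(y)}\,dy.\end{aligned}$$
So $(4m)^{2q-1}\phi_m^2\,d\sigma$ converges weakly to the atomless image of $y^{-2q}e^{-2q\sigma(y)}dy/2\pi$ under $\sigma(\cdot)$. The condition $\sigma(y)<\sigma_0$ means $|y|>u_0/\sqrt{1-u_0^2}$. Thus (A.8) gives
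$$(4m)^{2q-1}\mathcal E_m^2\to\frac{(1-u_0^2)^{q-1/2}}{\pi(2q-1)}.\tag{A.9}$$

*Step 3: removing $z_0$ and $\bar c$.* Set $\mathcal U_0=L^2[0,1]$, and note that $J^{*4}\mathcal U_k\subset\mathcal U_{k-1}$. For $w\in\mathcal U_m$ and $1\le j\le m$, repeated use of (A.7) gives
$$\binom mj\|J^{*4j}w\|\le\frac{M^j\|w\|}{j!\,[m(m-1)\cdots(m-j+1)]^3}\le\frac{M^j\|w\|}{j!\,m^3}.$$
Hence $\|Tw-w\|=O(m^{-3})\|w\|$. With (A.7), the last denominator in (A.6) is $(1+O(1/m))\|w\|^2$.

By (A.9), $\mathcal E_{m-j}\le M(j+1)^qm^{1/2-q}$. Therefore
$$|J^{*q}(Tw-w)(u_0)|\le\sum_{j=1}^m|z_0|^j\,\mathcal E_{m-j}\binom mj\|J^{*4j}w\|=O(m^{-3}\mathcal E_m)\|w\|.$$
The supremum in (A.6) is thus $\mathcal E_m^2(1+o(1))$. Since $1-u_0^2=v(2-v)$, (A.9) completes the proof. ∎

**Proof of Theorem 4.** Let $H$ be the block of $(I-S)^m$ with past rows and future columns, multiplied on the right by $\Psi$. Once past innovations are removed, the regressors are $H\varepsilon_+-\delta\eta$. If $s_1\ge s_2\ge\cdots$ are the singular values of $H$, then
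$$\Lambda_\delta=\sum_k\frac{s_k^2}{s_k^2+\delta^2}.\tag{A.10}$$

*Upper bound.* For $1\le k\le m$, put $T_k(y)=\sum_{j\le k}a_jy^j$, where $a_j=\binom mjm^{-j}$. We have $a_ja_{i-j}\ge\binom ija_i$. So for $i>k$, the coefficient of $y^i$ in $T_kT_m$ is at least $a_i\sum_{j\le k}\binom ij\ge2^ka_i$. Together with $T_k(y)\ge y$, this gives, for $y>0$,
$$0\le\frac1{T_k(y)}-\frac1{T_m(y)}\le\min(2^{-k},y^{-1})\le2^{-3k/4}y^{-1/4}.$$

Define $F_k(\nu)=1/T_k(b^{-4}\nu^{-1})$, with $F_k(0)=0$. Then $F_m(K)=(I-S)^m$. Also $F_k(\nu)=\nu^k/\pi_k(\nu)$, where $\pi_k$ is a polynomial of degree $k$ that is positive on $[0,\infty)$.

The matrix $F_k(K)$ maps $\pi_k(K)Z_{t+2k}$ into $Z_t$, and that subspace has codimension at most $2k$ in $Z_t$. So the past-future block of $F_k(K)$ has rank at most $2k$. By (A.3), for every $w$,
$$\|[F_k(K)-F_m(K)]\Delta^{-1}w\|\le2^{-3k/4}b\,\|K^{1/4}\Delta^{-1}w\|\le2^{-3k/4}b\,\|w\|.$$
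Hence $\operatorname{rank}H\le2m$, and $s_{2k+1}\le2^{-3k/4}b$ for all $k\ge1$. With $k_0=\lceil2\ell\rceil$, (A.10) gives
$$\Lambda_\delta\le2k_0+2e^{2\ell}\sum_{k\ge k_0}2^{-3k/2}\le4\ell+6.$$

*Lower bound.* Let $\phi(z)=(1-G(z))^m/(1-z)$, where $G(z)$ is the transfer function of $G$. This function is rational with no poles on the circle. Index the entries of $H$ by distance from $t$. By Lemma A.1 they converge to those of the Hankel matrix of $\phi$, which decay geometrically.

Singular values cannot increase on passing to a submatrix. So $\liminf\Lambda_\delta$ is at least (A.10) evaluated at this Hankel matrix. That value is the total $R^2$ when one observes the infinite pasts of $\varepsilon_s$ and of $Y_s=\phi(\mathbb L)\varepsilon_s-\delta\eta_s$. Discarding the $\varepsilon_s$ can only reduce it.

Let $\Theta$ be the rational spectral factor with $|\Theta|^2=|\phi|^2+\delta^2$ and no zeros or poles in the closed disc. The innovations $\Theta(\mathbb L)^{-1}Y_s$, $s\le t$, are an orthonormal basis for the past of $Y$. Write $U=\phi/\Theta=\sum_jU_jz^j$. The $R^2$ at horizon $h$ is $\sum_{j\ge h}U_{-j}^2$, and so
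$$\liminf\Lambda_\delta\ge\sum_{j\ge1}jU_{-j}^2\ge-\sum_{j\in\mathbb Z}jU_j^2=\frac1{2\pi}\int|U|^2\big[\tfrac12+(\arg\Theta)'\big]d\omega .$$
The equality uses $1-G\ge0$ on the circle.

Put $Q=|\phi|^2/\delta^2$. Then $|U|^2=Q/(1+Q)$ and $\log|\Theta|=\log\delta+\frac12\log(1+Q)$. The $j$th Fourier coefficient of $(\arg\Theta)'$ is $|j|$ times that of $\log|\Theta|$. Dropping the term $\frac12$ and expanding in Fourier series (Douglas's formula) gives
$$\liminf\Lambda_\delta\ge\frac1{8\pi^2}\iint\Big(\frac{Q_\omega}{1+Q_\omega}-\frac{Q_{\omega'}}{1+Q_{\omega'}}\Big)\log\frac{1+Q_\omega}{1+Q_{\omega'}}\;\frac{d\omega\,d\omega'}{|e^{\mathbf i\omega}-e^{\mathbf i\omega'}|^2}.\tag{A.11}$$
The integrand is nonnegative, so it suffices to bound it on one rectangle.

In the variable $y=2b\sin(\omega/2)$, $0<\omega\le\pi$,
$$Q=e^{2\ell}y^{-2}\Big(1+\frac1{my^4}\Big)^{-2m}.$$
The range of $y$ includes $(0,1]$ because $b\ge1$. On that interval,
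$$\frac{d\log Q}{d\log y}=\frac{8}{y^4+1/m}-2\ge\frac4{y^4+1/m},\qquad\log Q\ge2\ell-2y^{-4}.$$
Since $Q\to0$ as $y\downarrow0$, there is a $y_0\le\ell^{-1/4}$ with $Q(y_0)=1$ and $Q\le1$ on $(0,y_0]$.

Put $m_*=\min(m,\ell)\ge1$. On $[y_0,2^{1/4}y_0]\subset(0,1]$, the logarithmic derivative is at least $4m_*/3$. Hence $Q\ge2^{m_*/6}$ on $[2^{1/8}y_0,2^{1/4}y_0]$.

Restrict (A.11) to $y$ in this last interval and $y'\in(0,y_0]$. The first factor is bounded below by a positive absolute constant. The logarithm is at least $\frac12\log Q_\omega\ge m_*(\log2)/12$. Finally, $d\omega\ge dy/b$ and $|e^{\mathbf i\omega}-e^{\mathbf i\omega'}|\le2^{1/4}y_0/b$, so the kernel integrates to at least $(2^{1/4}-2^{1/8})/\sqrt2$. The right side of (A.11) is therefore at least $\kappa_0m_*$. ∎
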